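# Recovering Joint Distributions from Missing Data without d-Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Mohan and Pearl [2014] that recovers a joint distribution from incomplete data when latent variables are present and missingness mechanisms interact. We obtain both the graphical criterion and the estimand by writing the distribution as a product and summing that product in two ways. The proof uses no d-separation, no Markov property and no rules of conditional independence, and it relies on no cited result. We also give brief proofs of the accompanying non-recoverability criterion and of the later characterization of graphs in which the entire underlying distribution is recoverable.

## 1 Introduction

Complete records are seldom a fair sample of an incomplete dataset. They can be reweighted into one if the probability that a record is complete is known, but this probability may depend on the very values that go missing. Mohan and Pearl [2014] gave a graphical condition under which it splits into factors that can each be estimated. This is their Theorem 2, their general result on joint distributions, and we take it as the main theorem of their paper.

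Their proof is brief because it starts from the assertion that a Markov blanket d-separates a group of missingness mechanisms from all remaining variables. A complete argument must prove this assertion about paths and then invoke the soundness of d-separation to turn it into a statement about probabilities.

In this paper, we show that both steps can be dropped. Summing out the latent variables leaves a product in which each group of mechanisms occupies a single factor. Once normalized, those factors are the terms of the estimand. The theorem and the factorization are both known. Our contribution is the direct passage from one to the other, for which the distributive law suffices.

Section 2 fixes the model, and section 3 presents the main theorem. Sections 4 and 5, on which the main theorem does not depend, treat its later strengthening and the criteria for non-recoverability. Section 6 compares the proofs with earlier ones and section 7 concludes. Complete proofs appear in the appendix, where the main theorem occupies 8.1 and 8.2.

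## 2 Missingness Graphs and Recoverability

We use the framework of Mohan et al. [2013]. A *missingness graph*, or m-graph, is a DAG $G$ on $V\cup R\cup U\cup V^*$. The *substantive* variables $V$ consist of the fully observed variables $V_o$ and the partially observed variables $V_m$. The variables in $U$ are latent. Each $X\in V_m$ has a binary *missingness mechanism* $R_x\in R$ and a childless *proxy* $X^*\in V^*$, given by

$$X^*=\begin{cases}X&\text{if }R_x=0,\\ ?&\text{if }R_x=1.\end{cases}\tag{1}$$

No mechanism is a parent of a variable in $V\cup U$. For $S\subseteq V$, we write $R_S$ for the set of mechanisms of the variables in $S\cap V_m$.

As in the theorem of Mohan and Pearl, $G$ is *semi-Markovian*: latent variables have no parents. A bi-directed edge $A\leftrightarrow B$ indicates a common latent parent. Paths run through $V\cup R$, along directed and bi-directed edges, and never through proxies.

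An *underlying distribution* $P(V,R)$ is *compatible* with $G$ if it has the form

$$P(v,r)=\sum_u\ \prod_{L\in U}P(l)\prod_{W\in V\cup R}P(w\mid pa_W,u_W),\tag{2}$$

where $pa_W$ and $u_W$ are the values of the parents of $W$ in $V\cup R$ and in $U$, respectively. Each substantive variable takes finitely many values, and at least two. Latent variables are unrestricted, and sums over them may be read as integrals.

### 2.1 Recoverability

The data are drawn from the *manifest distribution* $P(V_o,V^*,R)$. We call it *strictly positive* if every record permitted by equation 1 has positive probability. In particular, $P(v,R=0)>0$ for every $v$.

**Definition 1** (Recoverability (Mohan et al. [2013]))**.** *A query is recoverable in $G$ if one estimator is consistent for it under every compatible distribution whose manifest distribution is strictly positive.*

A continuous function of manifest probabilities is recoverable, since we may substitute sample frequencies. A query is not recoverable if two compatible distributions disagree on it while sharing a strictly positive manifest distribution.

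## 3 Recovering the Joint Distribution by Grouping Factors

The theorem refers to linked variables, blocks and blankets, which are explained just below it.

**Theorem 1** (Mohan and Pearl [2014], Theorem 2)**.** *Let $G$ be an m-graph in which no $X\in V_m$ is linked to $R_x$. Let $R^{(1)},\dots,R^{(N)}$ be a partition of $R$ into blocks, with blankets $M_1,\dots,M_N$. If $R^{(i)}\cap R_{M_i}=\emptyset$ for every $i$, then $P(V)$ is recoverable, and*

$$P(v)=\frac{P(v,R=0)}{\prod_i P(R^{(i)}=0\mid m_i,\ R_{M_i}=0)}.\tag{3}$$

The terms have the following meanings.

(i) Two distinct variables in $V\cup R$ are *linked* if they are neighbors or are connected by a *collider path*. This is a path on which both edges at every intermediate node have arrowheads at that node.

(ii) A partition of $R$ into *blocks* is any partition in which mechanisms in different parts are never linked.

(iii) The *blanket* $M_i$, denoted $Mb(R^{(i)})$ by Mohan and Pearl, is the set of substantive variables linked to some member of $R^{(i)}$. Its value under the assignment $v$ is $m_i$.

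We need one fact about the graph. It is a form of the c-component factorization of Tian and Pearl [2002], and appendix 8.1 derives it from equation 2.

**Lemma 1.** *Every compatible distribution $P(v,r)$ is a product of nonnegative functions, each of which has pairwise linked arguments.*

A factor that involves a block can therefore involve only that block and its blanket. Collecting the factors block by block gives

$$P(v,r)=g(v)\prod_i f_i(r^{(i)},m_i).\tag{4}$$

Appendix 8.2 sums equation 4 twice. The first sum shows that the probability of a complete record is the product of the normalized factors $f_i$ at $r^{(i)}=0$. The second shows that each normalized factor is the corresponding term of equation 3.

**Example 1.** *Let $V_o=\{W\}$ and $V_m=\{X,Y,Z\}$, with edges*

$$X\to Y\to Z\to W\leftrightarrow R_x\to R_y,\qquad X\to R_z\leftarrow Y.$$

*If $L$ is the latent parent of $W$ and $R_x$, equation 2 reads*

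$$P(v,r)=\underbrace{P(x)P(y|x)P(z|y)}_{g}\ \ \underbrace{P(r_y|r_x)\sum_l P(l)P(w|z,l)P(r_x|l)}_{f_1}\ \ \underbrace{P(r_z|x,y)}_{f_2}.$$

*The blocks are $\{R_x,R_y\}$ and $\{R_z\}$. Their blankets, $\{W,Z\}$ and $\{X,Y\}$, are the remaining arguments of $f_1$ and $f_2$. Hence*

$$P(v)=\frac{P(v,R=0)}{P(R_x=R_y=0\mid w,z,R_z=0)\ P(R_z=0\mid x,y,R_x=R_y=0)}.$$

The proof shows where each assumption enters. The condition $R^{(i)}\cap R_{M_i}=\emptyset$ is used once, to let a block vary while its blanket stays observed. It already implies that no $X$ is linked to $R_x$. Positivity is needed only for complete records.

## 4 Recoverability in the Absence of Suitable Blocks

Nabi et al. [2020] showed that the first hypothesis of theorem 1 suffices for recoverability, although a different estimand is then needed.

**Theorem 2** (Nabi et al. [2020])**.** *If no $X\in V_m$ is linked to $R_x$, then $P(V,R)$, and hence $P(V)$, is recoverable.*

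This also follows from lemma 1 without d-separation. No factor contains both $X$ and $R_x$, so changing the value of $X$ multiplies a probability by the same ratio whether or not $X$ is missing. Appendix 8.3 uses these ratios to recover one missingness pattern after another.

## 5 Non-recoverability Criteria for Joint and Underlying Distributions

Part (i) of the next theorem is Theorem 3 of Mohan and Pearl [2014]. Part (ii), the converse of theorem 2, is due to Nabi et al. [2020].

**Theorem 3** (Non-recoverability)**.** *Suppose that $X\in V_m$ is linked to $R_x$ by an edge or a collider path, with intermediate nodes $Z_1,\dots,Z_k$, where $k\ge0$.*

*(i) If every $Z_j$ is substantive, then $P(V)$ is not recoverable.*

*(ii) In every case, $P(V,R)$ is not recoverable.*

One formula establishes both parts. Code $R_x$ by $0,1$ as usual, code every other variable in $V\cup R$ by $\pm1$, and let

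$$P_\theta(v,r)=2^{-|V\cup R|}\,(1+\theta\, r_x\, x\, z_1\cdots z_k),\qquad |\theta|<1.\tag{5}$$

The term in $\theta$ is present only when $X$ is missing, and it then cancels in the sum over $x$. The data therefore carry no information about $\theta$. Appendix 8.4 verifies that the path can generate $P_\theta$.

## 6 Related Work

Mohan et al. [2013] obtained equation 3 for graphs in which mechanisms have no latent parents and no edges among themselves. Mohan and Pearl [2014] proved the general case. Their argument has three components:

(a) A blanket d-separates its block from the other variables. They state this without proof, having taken the notion of blanket from Richardson [2003].

(b) d-separation implies conditional independence.

(c) These independencies allow $P(R=0\mid V)$ to be split over blocks, and $R_{M_i}=0$ to be added to each conditioning set.

The standard proof of (b), by Lauritzen et al. [1990], restricts the distribution to an ancestral set and moralizes the graph. It then shows that d-separation is equivalent to separation in the moral graph, and finally splits a product of factors. Only this last operation has a counterpart in our proof. Ancestral sets, moral graphs, blocked paths and descendants of colliders never arise, and two summations take the place of (c). The simplification we claim concerns the complete argument. A reader who grants (a) and (b) will find the original proof short as well.

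The grouping in lemma 1 is due to Tian and Pearl [2002], and linked pairs are the edges of the augmented graph of Richardson [2003]. The closest earlier use of this grouping for missing data is by Tian [2016]. He recovers the factors of $P(V)$ with a recursive algorithm, supported by a further lemma that computes individual factors along a topological order. We do not need that lemma, since only normalized factors enter equation 3. Saki and Faghihi [2026, Lemma 3] use a similar grouping in their study of the permutation model.

Nabi et al. [2020] prove theorem 2 by using m-separation to reduce it to the no self-censoring model (Shpitser [2016], Sadinle and Reiter [2017]). They then identify the terms of an odds ratio parameterization (Chen [2007], Malinsky et al. [2019]). Our induction over patterns follows Sadinle and Reiter [2017] and is closest to that of Phung et al. [2025], who pass single-variable conditionals between patterns. Rebuilding a distribution from one-coordinate ratios goes back to Brook [1964]. All we add here is that the required identity can be checked factor by factor.

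The parity chain behind theorem 3 comes from Mohan and Pearl [2014]. They treat a directed edge, a bi-directed edge and a bi-directed path separately, and the examples they construct have zero cells. Saki and Faghihi [2026, Lemma 4] give strictly positive parity examples for paths of substantive variables, and we handle non-binary variables as they do. Karvanen [2026] develops general operations for extending positive counterexamples. Equation 5 is a closed-form variant of the parity construction that also permits mechanisms on the path.

## 7 Conclusion

The recovery theorem of Mohan and Pearl follows directly from the product that defines the model. Each block of mechanisms lies in one factor, and normalizing that factor yields the block's term in the estimand. The same factorization recovers the whole underlying distribution when no variable is linked to its own mechanism, and a single family of distributions shows that this condition is necessary.

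## 8 Appendix

### 8.1 Proof of Lemma 1

*Proof.* Split $V\cup R$ into its connected components $D$ under bi-directed edges. The children of any latent variable lie in a single component. Let $U_D$ be the set of latent variables with children in $D$, and discard childless ones, which sum to one. The sets $U_D$ are disjoint, so the distributive law turns equation 2 into

$$P(v,r)=\prod_D\Big[\sum_{u_D}\ \prod_{L\in U_D}P(l)\prod_{W\in D}P(w\mid pa_W,u_W)\Big].$$

Let $A$ and $B$ be distinct arguments of the factor for $D$. Put $A_0=A$ if $A\in D$. Otherwise $A$ has a child in $D$, which we call $A_0$. Define $B_0$ likewise. Join $A_0$ to $B_0$ by a bi-directed path inside $D$, possibly a single node. Attach $A\to A_0$ if $A\notin D$, and $B_0\leftarrow B$ if $B\notin D$. The result is a path from $A$ to $B$ whose intermediate nodes, if any, are colliders. ∎

### 8.2 Proof of Theorem 1

*Proof.* Every variable linked to a member of $R^{(i)}$ lies in $R^{(i)}\cup M_i$. Hence a factor in lemma 1 that has an argument in $R^{(i)}$ has all its arguments in $R^{(i)}\cup M_i$. Let $f_i$ be the product of these factors, and let $g$ be the product of the factors with no argument in $R$. This gives equation 4:

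$$P(v,r)=g(v)\prod_i f_i(r^{(i)},m_i).$$

Fix $v$. Since $P(v,R=0)>0$, the numbers $g(v)$ and $f_i(0,m_i)$ are positive. Summing over $r$, we get

$$\frac{P(v,R=0)}{P(v)}=\prod_i\frac{f_i(0,m_i)}{\sum_s f_i(s,m_i)}.\tag{6}$$

Next fix $i$, and hold only $M_i=m_i$, $R_{M_i}=0$ and $R^{(i)}=s$. Every value $s$ is allowed because $R^{(i)}\cap R_{M_i}=\emptyset$. Sum equation 4 over all other variables. None of them occurs in $f_i$, and $s$ occurs in no other factor, so

$$P(R^{(i)}=s,\ m_i,\ R_{M_i}=0)=c\,f_i(s,m_i),$$

where $c$ does not depend on $s$. At $s=0$ the left side is at least $P(v,R=0)$, so $c>0$. Normalizing over $s$ gives

$$P(R^{(i)}=0\mid m_i,\ R_{M_i}=0)=\frac{f_i(0,m_i)}{\sum_s f_i(s,m_i)}.\tag{7}$$

Equations 6 and 7 yield equation 3. On its right side, every partially observed $X$ is accompanied by $R_x=0$ and may be replaced by $X^*$. Thus $P(v)$ is a continuous function of manifest probabilities and is recoverable. ∎

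### 8.3 Proof of Theorem 2

*Proof.* For $S\subseteq V_m$, let $P_S(v)$ be the probability that $V=v$ and exactly the variables in $S$ are missing. If $X\in S$ and $v,\tilde v$ differ only at $X$, then

$$P_S(\tilde v)\,P_{S\setminus\{X\}}(v)=P_S(v)\,P_{S\setminus\{X\}}(\tilde v).\tag{8}$$

Indeed, each factor in lemma 1 omits $X$ or omits $R_x$, and in either case it contributes equally to the two sides.

We show by induction on $|S|$ that $P_S(v)$ is a positive continuous function of manifest probabilities. For $S=\emptyset$ it is itself a manifest probability. Otherwise write $v=(s,t)$, where $s$ is the value of $S$, and fix a reference value $s_0$. Change $s_0$ into $s$ one coordinate at a time, in a fixed order. Applying equation 8 at each step gives

$$P_S(s,t)=h(s,t)\,P_S(s_0,t),$$

where $h(s,t)$ is a product of ratios of values of the functions $P_{S\setminus\{X\}}$, $X\in S$. By induction, $h$ is a positive continuous function of manifest probabilities. The total $\mu(t)=\sum_sP_S(s,t)$ is a positive manifest probability. Therefore

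$$P_S(s,t)=\mu(t)\,\frac{h(s,t)}{\sum_{\tilde s}h(\tilde s,t)},$$

which completes the induction. ∎

### 8.4 Proof of Theorem 3

*Proof.* First let all substantive variables be binary. The distributions $P_\theta$ of equation 5 are distinct and strictly positive. The term in $\theta$ vanishes when $r_x=0$. When $r_x=1$, every manifest probability involves a sum over $x$, in which that term cancels. Hence all $P_\theta$ have the same manifest distribution. If every $Z_j$ is substantive, then

$$P_\theta(v)=2^{-|V|}\big(1+\tfrac{\theta}{2}\,x\,z_1\cdots z_k\big)$$

also varies with $\theta$.

It remains to show that $P_\theta$ is compatible with $G$. Let the variables of $V\cup R$ off the path be independent fair coins that ignore their parents. If $k=0$, any distribution of $(X,R_x)$ can be generated, either along $X\to R_x$ or by a common latent parent that carries both values.

If $k\ge1$, assign independent fair coins $C_0,\dots,C_k$ to the edges of the path, in order from $X$. The last takes values $0,1$ and the others $\pm1$. The coin of a bi-directed edge is carried by the latent parent, which may carry several coins. Since every $Z_j$ is a collider, the only possible directed edges on the path are $X\to Z_1$ and $Z_k\leftarrow R_x$. The coin of such an edge is the variable at its tail. Each coin is thus available at both ends of its edge, and we may set

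$$X=C_0,\qquad Z_j=C_{j-1}C_j\quad(1\le j<k),\qquad R_x=C_k,$$

$$P(z_k\mid c_{k-1},c_k)=\tfrac12\,(1+\theta\,z_k\,c_{k-1}\,c_k).$$

The coins correspond bijectively to $(X,Z_1,\dots,Z_{k-1},R_x)$, which is therefore uniform. Since $C_{k-1}=XZ_1\cdots Z_{k-1}$, the resulting distribution is $P_\theta$.

For larger domains, divide the values of each substantive variable into two nonempty groups labelled $\pm1$. Generate the labels as above, with children reading only labels, and draw each value uniformly within its group. The cancellation over $x$ persists, and so do positivity and the dependence on $\theta$. ∎
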